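# Exploratory LQG Mean Field Games via a Single Cost Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firoozi and Jaimungal showed that entropy-regularized LQG mean field games with $K$ subpopulations are solved by Gaussian control distributions, and that these form an $\epsilon$-Nash equilibrium in large finite populations. We obtain both results from one identity. It writes an agent's cost as a constant, two nonnegative terms, and a pairing with the mean field error. In the limiting game the error is zero, which gives optimality. In the finite game the pairing is absorbed, which gives $\epsilon=O(1/N+|\pi^N-\pi|^2)$, where $\pi^N$ and $\pi$ are the finite and limiting type proportions. We also make precise two hypotheses without which the original statements fail.

*Key words:* LQG mean field games; entropy regularization; completion of squares; $\epsilon$-Nash equilibrium.

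## 1 Introduction

Mean field game (MFG) theory replaces a game among many agents by a control problem for one agent facing a deterministic population average [5, 8]. Its results usually come in two parts. First the limiting problem is solved. Then its solution is shown to be nearly a Nash equilibrium of the finite game.

Entropy regularization models exploration in reinforcement learning: an agent chooses a distribution over actions and is rewarded for its entropy. For a single linear-quadratic agent the optimal distribution is Gaussian [10]. Guo, Xu and Zariphopoulou [4] treat a scalar limiting MFG of this kind. Firoozi and Jaimungal [3] treat multivariate discounted games with several subpopulations, and give both the Gaussian solution [3, Theorem 3] and its $\epsilon$-Nash property [3, Theorem 5].

In this paper we prove these two theorems with one application of Itô's formula to the limiting value function, followed by linear estimates.

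Three earlier arguments are closest to ours.

(i) In [3] the limiting problem is solved through a Gâteaux derivative, an adjoint process, martingale representation and an ansatz. The finite and limiting costs are then compared term by term. This comparison is the customary route [1, 5], and it needs a separate bound on the deviations worth considering.

(ii) Completing the square and recognizing a relative entropy is a known shorter way to solve the limiting problem. It appears in [12, Appendix C.2] and, for scalar finite-horizon games, in Liu [9, Section 3]. Our identity with zero error is that argument, and we claim no novelty for it.

(iii) Liu [9], like Huang and Yang [6] in the classical case, obtains a Nash gap of order $1/N$ on a finite horizon. Both do so by solving the deviating agent's best-response problem, whose Riccati equation has dimension proportional to $N$. Their models allow controlled diffusion, which is absent here.

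Our simplification is to keep the mean field error inside the calculation in (ii). The square that proves optimality then also controls every deviation in the finite game. We therefore need no variational calculus, no term-by-term comparison, no preliminary restriction of deviations, and no best-response problem. Evaluating a limiting value function along finite-population trajectories is in the spirit of the master equation method [2].

Two hypotheses of [3] need care. We read its "bounded solution" as including the state mean field, since otherwise the optimality theorem is false. Also, the Gaussian formula can be implemented in a finite population in three natural ways. One is $\epsilon$-Nash under the assumptions of [3] alone. The other two can fail under those assumptions, and we prove them under one added stability condition. Appendix B gives the counterexamples.

Section 2 sets out the classical game. Section 3 proves the identity and the two theorems. Section 4 compares the classical and exploratory games, and Section 5 concludes. Appendix A checks that finite cost forces a square-integrable state.

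## 2 Overview: The Classical Game

Let $\rho>0$ be the discount rate. Write $|z|_M^2=z^\top Mz$ and

$$\langle f,g\rangle=\mathbb E\int_0^\infty e^{-\rho t}f_t^\top g_t\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_T=\|f\mathbf 1_{[0,T]}\|.$$

Let $L^2$ be the space of progressively measurable processes with $\|f\|<\infty$. Constants $C$ do not depend on $N$, $T$, the agent or its control.

Call a matrix *stable* if its eigenvalues have real part below $\rho/2$. If $M$ is stable and $dz=(Mz+f)\,dt+D\,dw$, then

$$\|z\|_T^2\le C\big(\mathbb E|z_0|^2+|D|^2+\|f\|_T^2\big),\qquad T\le\infty, \tag{1}$$

with one constant for all matrices near $M$. This standard bound follows from Itô's formula for $e^{-\rho t}|z|_W^2$, where $W>0$ solves $M^\top W+WM-\rho W=-2I$.

### 2.1 Finite Populations

There are $N$ agents of $K$ types, and $\pi_k^N$ is the fraction of type $k$. If the types are sampled, we condition on them. Agent $i$, of type $k$, has state $x^i\in\mathbb R^n$ and control $\mu^i\in\mathbb R^m$, with

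$$dx^i=\big(A_kx^i+B_k\mu^i+F_kx^{(N)}+H_k\mu^{(N)}+b_k(t)\big)dt+D_k\,dw^i. \tag{2}$$

Here $x^{(N)}$ and $\mu^{(N)}$ are population averages, and the $w^i$ are independent Wiener processes. With $z^i=x^i-\psi_kx^{(N)}$, the classical cost is

$$J_i^{\rm cl}=\mathbb E\int_0^\infty e^{-\rho t}\ell_k(z^i_t,\mu^i_t)\,dt,\qquad \ell_k(z,u)=\tfrac12|z|_{Q_k}^2+z^\top S_ku+\tfrac12|u|_{R_k}^2+\eta_k^\top z+\nu_k^\top u. \tag{3}$$

**Assumption 1.** The initial states are independent of one another and of the Wiener processes. They have mean $\xi$ and uniformly bounded second moments.

**Assumption 2.** $\pi^N\to\pi$.

**Assumption 3 (Convexity).** $R_k>0$ and $Q_k\ge S_kR_k^{-1}S_k^\top$.

### 2.2 Infinite Populations

A *mean field* is a family of deterministic functions $(\bar x^k,\bar\mu^k)_{k\le K}$. Set

$$\bar x=\sum_k\pi_k\bar x^k,\quad \bar\mu=\sum_k\pi_k\bar\mu^k,\quad \bar b_k=F_k\bar x+H_k\bar\mu+b_k,\quad \bar y_k=\psi_k\bar x.$$

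In terms of the *mean field error* $e=(e^x,e^\mu)=(x^{(N)}-\bar x,\ \mu^{(N)}-\bar\mu)$, the finite game reads

$$dx^i=\big(A_kx^i+B_k\mu^i+\bar b_k+F_ke^x+H_ke^\mu\big)dt+D_k\,dw^i,\qquad z^i=x^i-\bar y_k-\psi_ke^x. \tag{4}$$

The limiting problem is (3)–(4) with $e=0$.

### 2.3 Mean Field Consistency

For a symmetric matrix $\Pi_k$ and a function $s_k(t)$, define $\alpha_k(t,x)=\Gamma_kx+\gamma_k(t)$ by

$$\Gamma_k=-R_k^{-1}(B_k^\top\Pi_k+S_k^\top),\qquad \gamma_k=-R_k^{-1}(B_k^\top s_k-S_k^\top\bar y_k+\nu_k). \tag{5}$$

After regrouping, the consistency equations [3, (29)] are

$$\rho\Pi_k=\Pi_kA_k+A_k^\top\Pi_k+Q_k-\Gamma_k^\top R_k\Gamma_k, \tag{6a}$$

$$\rho s_k=\dot s_k+A_k^\top s_k+\Pi_k\bar b_k-Q_k\bar y_k+\eta_k-\Gamma_k^\top R_k\gamma_k, \tag{6b}$$

$$\dot{\bar x}^k=A_k\bar x^k+B_k\bar\mu^k+\bar b_k,\qquad \bar\mu^k=\alpha_k(t,\bar x^k),\qquad \bar x_0^k=\xi. \tag{6c}$$

Given gains $G=(G_k,G_k')_{k\le K}$, let $M(G,\pi)$ be the $nK\times nK$ matrix of the linear system

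$$\dot X^k=A_kX^k+B_kU^k+\sum_l\pi_l\big(F_kX^l+H_kU^l\big),\qquad U^k=G_kX^k+G_k'\sum_l\pi_lX^l. \tag{7}$$

It is continuous in $\pi$. For $G_k=\Gamma_k$ and $G_k'=R_k^{-1}S_k^\top\psi_k$, it is the coefficient matrix of (6c), called $\bar A$ in [3].

**Assumption 4.** The $b_k$ are bounded, and:

(i) system (6) has exactly one solution with $\Pi_k\ge0$ and with $s_k,\bar x^k$ bounded;

(ii) for this solution, $\Pi_k>0$ and the matrices $\bar A$ and $A_k+B_k\Gamma_k$ are stable.

**Remark 1.** This is Assumption 5 of [3], which bounds $b_k$ through its term $\bar m_k$ but does not list $\bar x^k$ among the bounded unknowns. Example 1 shows that $\bar x^k$ has to be included. We use boundedness and uniqueness only for Theorem 2(iii) and to show that $(Q_k,A_k)$ is observable. Elsewhere it suffices that $s_k,\bar x^k,b_k\in L^2$. So if $\bar x^k$ is unbounded, the other conclusions still hold provided these pairs are observable, or admissible states are required to lie in $L^2$.

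Let $x^{i,*}$ solve (4) from $x_0^i$ with $e=0$ and control $\mu^{i,*}=\alpha_k(t,x^{i,*})$. The pairs $(x^{i,*},\mu^{i,*})$ are independent, and are uniformly bounded in $L^2$ by (1). Their expectations solve the linear equation (6c), so they equal $(\bar x^k,\bar\mu^k)$. Hence

$$\zeta:=\frac1N\sum_j(x^{j,*},\mu^{j,*})-(\bar x,\bar\mu)\quad\text{satisfies}\quad\|\zeta\|\le C\delta_N,\qquad \delta_N:=N^{-1/2}+|\pi^N-\pi|. \tag{8}$$

Indeed, $\zeta$ is an average of $N$ independent centred processes plus $\sum_k(\pi^N_k-\pi_k)(\bar x^k,\bar\mu^k)$.

## 3 The Exploratory Game with Entropy Regularization

### 3.1 Control Distributions

Agent $i$ now chooses a progressively measurable probability density $\Phi_t^i$ on $\mathbb R^m$. Its mean $\mu_t^i$ drives (4). With $\lambda_k>0$, the cost is

$$J_i=\mathbb E\int_0^\infty e^{-\rho t}\int_{\mathbb R^m}\big(\ell_k(z_t^i,u)+\lambda_k\ln\Phi_t^i(u)\big)\Phi_t^i(u)\,du\,dt. \tag{9}$$

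We write $J_i^N$ in the finite game and $J_i^\infty$ when $e=0$. The Lagrange term in [3] is omitted, since it vanishes on densities.

We call $\Phi^i$ *admissible* if $\mu^i\in L^2$ and the discounted running cost is integrable. We let it depend on the initial states and past noises of all agents. This class contains the one in [3], where it depends only on $(x_0^i,w^i)$.

Let $g_k(u)=Z_k^{-1}\exp(-|u|_{R_k}^2/2\lambda_k)$ be the density of $\mathcal N(0,\lambda_kR_k^{-1})$. For any $\mu$,

$$\ell_k(z,u)=\ell_k(z,\mu)+(\text{a linear function of }u-\mu)-\lambda_k\ln g_k(u-\mu)-\lambda_k\ln Z_k.$$

Take $\mu=\mu_t^i$ and integrate against $\Phi_t^i$. The linear term drops out, and the inner integral in (9) becomes

$$\ell_k(z^i_t,\mu^i_t)+\lambda_k\,\mathrm{KL}\big(\Phi_t^i\,\big\|\,g_k(\cdot-\mu_t^i)\big)-\lambda_k\ln Z_k. \tag{10}$$

Here $\mathrm{KL}(\Phi\|g)=\int\Phi\ln(\Phi/g)$ is nonnegative, and is zero only if $\Phi=g$ a.e. Let $\mathcal K(\Phi^i)\ge0$ be the expected discounted integral of the relative entropy in (10).

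### 3.2 Infinite Populations

The following identity holds in both games. We drop the indices $i$ and $k$ where no confusion can arise.

**Theorem 1 (Cost Identity).** *Let Assumptions 1–4 hold. Let $\Phi$ be admissible for agent $i$, and suppose $x,e\in L^2$. Put $v=\mu-\alpha(t,x)$. Then*

$$J_i=J_i^*+\tfrac12\langle v,Rv\rangle+\lambda\,\mathcal K(\Phi)+\langle P,e\rangle, \tag{11}$$

*where the constant $J_i^*$ depends on neither $\Phi$ nor $e$, and*

$$P=\Big(F^\top(\Pi x+s)-\psi^\top\big[Q(x-\bar y-\tfrac12\psi e^x)+S\mu+\eta\big],\ \ H^\top(\Pi x+s)\Big). \tag{12}$$

*Proof.* Let $V(t,x)=\frac12|x|_\Pi^2+s(t)^\top x$ and $c(t)=\frac12|\bar y|_Q^2-\eta^\top\bar y+s^\top\bar b-\frac12|\gamma|_R^2$. For all $x$ and $u$,

$$\ell(x-\bar y,u)+(\Pi x+s)^\top(Ax+Bu+\bar b)+\dot s^\top x-\rho V=\tfrac12|u-\alpha(t,x)|_R^2+c(t).$$

The terms containing $u$ agree by (5). Among the others, the terms quadratic in $x$ agree by (6a), the linear ones by (6b), and the constants by the choice of $c$.

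The error adds $(\Pi x+s)^\top(Fe^x+He^\mu)$ to the drift of $V(t,x_t)$. It adds $-(\psi e^x)^\top[Q(x-\bar y-\frac12\psi e^x)+S\mu+\eta]$ to $\ell(x-\bar y,\mu)$. These two terms sum to $P^\top e$. Itô's formula therefore gives

$$\begin{aligned}\mathbb E\int_0^Te^{-\rho t}\ell(z,\mu)\,dt+e^{-\rho T}\mathbb EV(T,x_T)={}&\mathbb EV(0,x_0)\\&+\mathbb E\int_0^Te^{-\rho t}\Big(\tfrac12|v|_R^2+P^\top e+c+\tfrac12\operatorname{tr}(D^\top\Pi D)\Big)dt.\end{aligned}$$

Since $x,\mu,e\in L^2$, the stochastic integral has mean zero and both integrals converge absolutely as $T\to\infty$. The function $e^{-\rho t}\mathbb E|V(t,x_t)|$ is integrable, so it tends to zero along some sequence of times. Pass to the limit along that sequence and use (10). $\square$

**Theorem 2 (Optimal Control Distribution).** *Let Assumptions 1–4 hold, and take the mean field given by (6).*

*(i) The unique admissible minimizer of $J_i^\infty$, up to null sets, is*

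$$\Phi_t^{i,*}(u)=g_k(u-\mu_t^{i,*}),\qquad \mu_t^{i,*}=-R_k^{-1}\big[(B_k^\top\Pi_k+S_k^\top)x_t^{i,*}+B_k^\top s_k-S_k^\top\psi_k\bar x_t+\nu_k\big].$$

*It depends only on $(x_0^i,w^i)$.*

*(ii) These distributions reproduce the mean field: the average of $(x^{i,*},\mu^{i,*})$ over a growing number of type-$k$ agents tends to $(\bar x^k,\bar\mu^k)$ in $L^2$.*

*(iii) No other bounded mean field is reproduced by the optimal responses to it.*

*Proof.* (i) The distribution $\Phi^{i,*}$ is admissible by (10), since $x^{i,*},\mu^{i,*}\in L^2$. Every admissible distribution has $x\in L^2$ by Lemma A in the appendix. So (11) with $e=0$ gives $J_i^\infty\ge J_i^*$, with equality exactly when $v=0$ and $\mathcal K=0$. The first condition forces $x=x^{i,*}$ and $\mu=\mu^{i,*}$. The second then forces $\Phi=\Phi^{i,*}$.

(ii) The pairs are independent, are uniformly bounded in $L^2$, and have mean $(\bar x^k,\bar\mu^k)$.

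(iii) Given any bounded mean field, keep the same $\Pi_k$. Equation (6b) says that $\dot s_k-(\rho I-A_k-B_k\Gamma_k)^\top s_k$ is a given bounded function. The eigenvalues of this matrix have positive real part, so there is a bounded solution $s_k$. The argument for (i) applies to this mean field and this $s_k$. If the optimal responses reproduce the mean field, taking expectations gives (6c), and Assumption 4(i) applies. $\square$

### 3.3 The $\epsilon$-Nash Property

In the finite game, let agent $j$ of type $l$ play

$$\hat\Phi_t^j=g_l(\cdot-\mu_t^j),\qquad \mu^j=\mu^{j,*}+G_l(x^j-x^{j,*})+G_l'e^x. \tag{13}$$

This covers three ways of implementing Theorem 2.

- **(a)** $G_l=G_l'=0$. The formula is evaluated at the limiting state $x^{j,*}$, as it is written in [3].
- **(b)** $G_l=\Gamma_l$ and $G_l'=0$. It is evaluated at the actual state $x^j$.
- **(c)** $G_l=\Gamma_l$ and $G_l'=R_l^{-1}S_l^\top\psi_l$. It is evaluated at the actual state and the actual tracking target $\psi_lx^{(N)}$.

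Suppose all agents except $i$, of type $k$, use (13), while agent $i$ uses any mean $\mu^i\in L^2$. For each type $l$, define $(X^l,U^l)$ by

$$\dot X^l=A_lX^l+B_lU^l+F_le^x+H_le^\mu,\qquad U^l=G_lX^l+G_l'e^x,\qquad X^l_0=0. \tag{14}$$

The noise cancels in $x^j-x^{j,*}$. Hence, for every $j\ne i$ of type $l$, the pair $(x^j-x^{j,*},\mu^j-\mu^{j,*})$ solves (14), and so equals $(X^l,U^l)$. For agent $i$, define $d=(d^x,d^\mu)$ by

$$(x^i-x^{i,*},\ \mu^i-\mu^{i,*})=(X^k,U^k)+d,\qquad\text{so that}\qquad \dot d^x=A_kd^x+B_kd^\mu,\quad d_0^x=0. \tag{15}$$

If agent $i$ also uses (13), then $d=0$, and we denote the error by $e^0$. Let $Y$ collect $e$ and all the pairs $(X^l,U^l)$.

**Theorem 3 (Mean Field Error).** *Let Assumptions 1–4 hold and let $M(G,\pi)$ be stable. For all large $N$ and all $T\le\infty$,*

$$\|Y\|_T\le C\big(\delta_N+\|d\|_T/N\big),\qquad \|e-e^0\|_T\le C\|d\|_T/N. \tag{16}$$

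*Proof.* Averaging over the agents gives

$$e=\zeta+d/N+\sum_l\pi_l^N(X^l,U^l).$$

Substituting this into (14) gives system (7) with weights $\pi^N$, zero initial state, and input $\zeta+d/N$. Its matrix $M(G,\pi^N)$ tends to a stable matrix. By (1), the linear map from the input to $Y$ is bounded in $\|\cdot\|_T$, uniformly in $T$ and large $N$. Apply this map to $\zeta$ and to $d/N$ separately, and use (8). $\square$

**Theorem 4 ($\epsilon$-Nash Property).** *Let Assumptions 1–4 hold and let $M(G,\pi)$ be stable. For all large $N$, the distributions (13) are admissible, and every agent $i$ has*

$$J_i^N(\hat\Phi^i,\hat\Phi^{-i})-C\delta_N^2\ \le\ \inf_{\Phi^i\text{ admissible}}J_i^N(\Phi^i,\hat\Phi^{-i})\ \le\ J_i^N(\hat\Phi^i,\hat\Phi^{-i}).$$

*Proof.* Write $\delta=\delta_N$. Admissibility follows from (10), (15) and (16) with $d=0$, and it gives the right-hand inequality.

Fix an admissible $\Phi^i$. By Lemma A, $x^i$, $Y$ and $d$ lie in $L^2$, so Theorem 1 applies. Since $\mu^{i,*}=\alpha(t,x^{i,*})$, (15) gives

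$$v=(d^\mu-\Gamma d^x)+(U^k-\Gamma X^k),\qquad \dot d^x=(A+B\Gamma)d^x+B(d^\mu-\Gamma d^x). \tag{17}$$

By (1) and (16),

$$\|d\|\le C\|d^\mu-\Gamma d^x\|\le C(\|v\|+\delta+\|d\|/N).$$

Thus $\|d\|\le C(\|v\|+\delta)$ for large $N$.

Let $P^*$ be (12) evaluated at $(x,\mu,e)=(x^{i,*},\mu^{i,*},0)$. Then $\|P^*\|\le C$. Since $P$ is affine in these variables, $\|P-P^*\|\le C(\|d\|+\|Y\|)$. Using (16) and $1/N\le\delta$, we get, for large $N$,

$$\begin{aligned}\big|\langle P,e\rangle-\langle P^*,e^0\rangle\big|&\le\|P-P^*\|\,\|e\|+\|P^*\|\,\|e-e^0\|\\&\le C\big(\delta^2+\delta\|v\|+\|v\|^2/N\big)\ \le\ C\delta^2+\tfrac14\langle v,Rv\rangle.\end{aligned}$$

The number $a=J_i^*+\langle P^*,e^0\rangle$ does not depend on $\Phi^i$. By (11), every admissible $\Phi^i$ has cost at least $a-C\delta^2$.

For $\hat\Phi^i$ itself, $\mathcal K=0$ and $d=0$. Then $\|v\|\le C\delta$ by (16) and (17), so its cost is at most $a+C\delta^2$. $\square$

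**Remark 2.** The stability hypothesis is often automatic.

- For (c), $M(G,\pi)=\bar A$, so Assumptions 1–4 suffice.
- If every $S_k^\top\psi_k=0$, then (b) coincides with (c).
- If every $F_k=0$ and $H_k=0$, then (a) and (b) generate the same processes. The matrix for (b) is then $\operatorname{diag}(A_k+B_k\Gamma_k)$, which is stable.

In general the hypothesis cannot be dropped for (a) or (b), as Examples 2 and 3 show.

**Observation 1.** The bound on $\epsilon$ in [3] is of first order in $\delta_N$. Ours is of second order because the first-order term $\langle P^*,e^0\rangle$ is the same for all deviations, and cancels.

## 4 Comparison of the Classical and Exploratory Games

**Theorem 5 (Equivalence).** *Assume only $R_k>0$, and consider mean fields, states and control means in $L^2$. A distribution is optimal in the limiting exploratory problem if and only if it equals $g_k(\cdot-\mu_t)$ for an optimal classical control $\mu$. Hence one limiting game has an equilibrium if and only if the other does, and their equilibrium mean fields coincide.*

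*Proof.* By (10), $J_i=J_i^{\rm cl}+\lambda_k\mathcal K(\Phi^i)-(\lambda_k/\rho)\ln Z_k$. The state and $J_i^{\rm cl}$ depend on $\Phi^i$ only through its mean. For each mean, $\mathcal K$ attains its minimum of zero exactly at the stated Gaussian. $\square$

**Observation 2.** Playing this Gaussian instead of its mean raises the unregularized cost by $\frac1{2\rho}\int|u|_{R_k}^2g_k(u)\,du=m\lambda_k/(2\rho)$. For $m=1$ this is the cost of exploration stated in [3]. The regularized and classical optimal values differ by $-(\lambda_k/\rho)\ln Z_k$, which tends to zero with $\lambda_k$.

## 5 Concluding Remarks

The Gaussian form, the optimality of its mean and the $\epsilon$-Nash property come from three terms of (11). The relative entropy fixes the shape of the distribution. The square fixes its mean. The pairing carries the whole effect of the finite population, and the square absorbs the part of it that a deviating agent can influence.

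## References

[1] A. Bensoussan, K. C. J. Sung, S. C. P. Yam and S. P. Yung. Linear-quadratic mean field games. *J. Optim. Theory Appl.*, 169(2):496–529, 2016.

[2] P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.

[3] D. Firoozi and S. Jaimungal. Exploratory LQG mean field games with entropy regularization. *Automatica*, 139:110177, 2022. Numbering follows arXiv:2011.12946.

[4] X. Guo, R. Xu and T. Zariphopoulou. Entropy regularization for mean field games with learning. *Math. Oper. Res.*, 47(4):3239–3260, 2022.

[5] M. Huang, P. E. Caines and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\epsilon$-Nash equilibria. *IEEE Trans. Automat. Control*, 52(9):1560–1571, 2007.

[6] M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

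[7] V. Kučera. A contribution to matrix quadratic equations. *IEEE Trans. Automat. Control*, 17(3):344–347, 1972.

[8] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2(1):229–260, 2007.

[9] J. Liu. Nash bounds for entropy-regularized linear-quadratic games with continuous types. arXiv:2611.38871, 2026.

[10] H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *J. Mach. Learn. Res.*, 21(198):1–34, 2020.

[11] W. M. Wonham. On pole assignment in multi-input controllable linear systems. *IEEE Trans. Automat. Control*, 12(6):660–665, 1967.

[12] H. Zhao, W. Tang and D. D. Yao. Policy optimization for continuous reinforcement learning. arXiv:2305.18901, 2023.

## Appendix A: Square Integrability

Verification arguments often build a growth condition on the state into admissibility, as in [10]. The admissible class of [3] has no such condition, so we derive one. Step 1 below adapts the classical link between detectability and uniqueness for Riccati equations [7].

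We use the pole assignment theorem [11]: if $(Q,A)$ is observable, meaning $\bigcap_{j\ge0}\ker(QA^j)=\{0\}$, then there is a matrix $L$ for which all eigenvalues of $A-LQ$ have negative real part.

**Lemma A.** *Let Assumptions 1–4 hold and let $\Phi^i$ be admissible. In the limiting problem, for any bounded mean field, $x^i\in L^2$. In the setting of Theorem 3, $x^i,Y,d\in L^2$ once $N$ exceeds a threshold independent of $\Phi^i$.*

*Proof.* **Step 1: $(Q,A)$ is observable.** The subspace $\mathcal O=\bigcap_j\ker(QA^j)$ is $A$-invariant. By Assumption 3, $\mathcal O\subset\ker Q\subset\ker S^\top$. Let $\Lambda$ be the projection with kernel $\mathcal O$ that is orthogonal for the inner product given by $\Pi$. Then

$$\Pi':=\Pi\Lambda=\Lambda^\top\Pi\ge0,\qquad \Lambda A\Lambda=\Lambda A,\qquad Q\Lambda=Q,\qquad S^\top\Lambda=S^\top.$$

Multiplying (6a) by $\Lambda^\top$ on the left and $\Lambda$ on the right shows that $\Pi'$ also solves (6a).

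Put $p=\Pi\bar x^k+s$. Equation (6c) involves $(\Pi,s)$ only through $p$. Given (6a) and (6c), equation (6b) is equivalent to

$$\rho p=\dot p+A^\top p+Q(\bar x^k-\bar y)+S\bar\mu^k+\eta,$$

which also involves $(\Pi,s)$ only through $p$. Replacing $(\Pi,s)$ by $(\Pi',\,p-\Pi'\bar x^k)$ therefore gives a bounded solution of (6). Uniqueness forces $\Pi'=\Pi$, so $\mathcal O=\{0\}$.

**Step 2: the cost bounds the state.** Let $T<\infty$, and let $\kappa$ denote constants that may depend on $\Phi^i$ and $N$ but not on $T$.

In the finite game, (15) gives $\|d\|_T\le\kappa+\|x\|_T+\|Y\|_T$. So (16) gives $\|Y\|_T\le\kappa+C\|x\|_T/N$ for large $N$. In the limiting problem, $e=0$.

In (4), write $Ax=(A-LQ)x+LQ(z+\bar y+\psi e^x)$. Then (1) gives

$$\|x\|_T\le\kappa+C\|Qz\|_T+C\|e\|_T.$$

In either game the last term can be absorbed, so $\|x\|_T+\|z\|_T\le\kappa(1+\|Qz\|_T)$.

By (10) and admissibility, $\mathbb E\int_0^Te^{-\rho t}\ell(z,\mu)\,dt\le\kappa$. Since $Q\ge0$ and $\mu\in L^2$, this yields

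$$\|Qz\|_T^2\le\kappa(1+\|z\|_T)\le\kappa(1+\|Qz\|_T).$$

Thus $\|Qz\|_T$ is bounded in $T$, and hence so are $\|x\|_T$, $\|Y\|_T$ and $\|d\|_T$. $\square$

## Appendix B: Counterexamples

These examples are not used in the proofs. Unlisted data are zero.

**Example 1 (The mean field must be bounded).** Take $K=1$, $\rho=4$, $R=1$ and

$$A=\begin{pmatrix}3&0\\0&0\end{pmatrix},\quad Q=\begin{pmatrix}0&0\\0&4\end{pmatrix},\quad F=\begin{pmatrix}0&0\\2&0\end{pmatrix},\quad B=\xi=\begin{pmatrix}1\\0\end{pmatrix},\quad H=\begin{pmatrix}0\\1\end{pmatrix}.$$

The solutions of (6a) are $\Pi=\operatorname{diag}(a,1)$ with $a\in\{0,2\}$. The first coordinate of $s$ solves $\dot s_1=(1+a)s_1$, so it vanishes if it is bounded. Then $\bar x_1=e^{(3-a)t}$ and $\dot s_2=4s_2-(2-a)e^{(3-a)t}$.

Hence $s$ is bounded only for $a=2$ and $s=0$. In that case $\Pi>0$, and $\bar A=A+B\Gamma=\operatorname{diag}(1,0)$ is stable. All the hypotheses hold except boundedness of $\bar x$. But in the limiting problem the control moves only the first coordinate, which costs nothing. So the mean $0$ is strictly better than the prescribed mean $-2x_1$.

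**Example 2 (Implementation (a) can fail).** Take $K=2$, $n=1$, $m=2$, $\rho=2$ and $\pi=(\frac12,\frac12)$. For both types let $A=Q=D=1$, $R=I$, $B=(1,0)$ and $H=(0,1)$. Let $\nu_2=-\nu_1=(0,1)^\top$. Assumption 4 holds with $\Pi_k=1$, $s_k=\bar x^k=0$, $A+B\Gamma=0$ and $\bar A=0$.

Suppose $\beta=\pi_1^N-\pi_2^N\ne0$, as happens for every odd $N$. Under (a), $x^i-x^{i,*}=\beta(e^t-1)\notin L^2$, so agent $i$ has infinite cost. By subtracting $\beta$ from the first coordinate of its mean, it restores $x^i=x^{i,*}$ and has finite cost. The profile is therefore not $\epsilon$-Nash for any $\epsilon$.

**Example 3 (Implementation (b) can fail).** Take $K=n=m=1$, $\rho=2$, $B=R=S=D=1$, $Q=6$, $F=4$ and $\psi=-3$. Then $\Pi=1$, $\Gamma=-2$ and $\bar A=-1$. The remaining consistency equations are $\dot{\bar x}=-\bar x-s$ and $\dot s=4s-16\bar x$. This system is a saddle, and its only bounded solution with $\bar x_0=0$ is zero. So Assumption 4 holds.

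Under (b), $de^x=2e^x\,dt+N^{-1}\sum_jdw^j$, so $x^{(N)}\notin L^2$. The average of the $z^j$ is $4x^{(N)}$, and $\ell$ is positive definite. Hence some agent has infinite cost, for every $N$.
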